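\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{assumption}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[teo]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\sc Comparative Statics of Optimal Stopping Thresholds for Profit Functions of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm collects a running profit driven by a one-dimensional diffusion and chooses when to stop. We determine exactly which changes of drift, volatility and interest rate move the optimal thresholds, in the weak sense, in the same direction for all profit functions. The coefficients are smooth, the volatility is positive, the interest rate may be negative, and the horizon may be finite or infinite. The profit is any locally bounded Borel function of the state. The criterion consists of three pointwise inequalities, two in the perpetual case, and it is already necessary for hump-shaped profits.

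For a geometric Brownian motion the criterion is explicit. With a non-negative interest rate, more volatility raises the upper (investment) threshold for every profit function if and only if the growth rate is non-negative, whatever the horizon. We also complete the two-sided sensitivity analysis left open by Guerra, Nunes and Oliveira. Finally, for spectrally negative L\'evy processes whose Laplace exponent takes a value not above the interest rate, the lowest perpetual thresholds are ordered for all bounded continuous profits exactly when a ratio of exponents is completely monotone on a half-line.

\medskip\noindent
{\bf Keywords and phrases.} Optimal stopping, real options, comparative statics, negative interest rates, occupation densities.

\medskip\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 60J60, 60G51, 91G50.
\end{abstract}

\section{Introduction}

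Much of Real Option Theory concerns one question: when the market grows faster, or becomes more uncertain, does a firm wait for a higher or a lower price before it acts? See McDonald and Siegel \cite{MS} and Dixit and Pindyck \cite{DP}. The basic model is
\begin{equation}\label{problem}
V(t,x)=\sup_{\tau\le t}E_x\left[\int_0^\tau e^{-rs}\Pi(X_s)\,ds\right],
\end{equation}
where $X$ is a price or a level of demand, $\Pi$ is the profit flow and $t\le\infty$ is the remaining life of the project. The firm continues on the set $C_t=\{x:V(t,x)>0\}$, whose endpoints are the decision thresholds. Since $\Pi$ is seldom known, the most useful predictions are those that do not depend on it.

Guerra, Nunes and Oliveira \cite{GNO} obtain predictions of this kind for the perpetual problem driven by a geometric Brownian motion (GBM), $dX=\alpha X\,ds+\sigma X\,dW$, with $r$ of either sign. If $\Pi$ changes sign once, the threshold moves together with a root of the characteristic polynomial. If $\Pi$ is hump-shaped, so that $C_\infty=\,]\delta,\beta[$, they characterize the thresholds but leave their sensitivity open, offering numerical evidence and a conjecture. The solution of the perpetual problem for more general diffusions is described by R\"uschendorf and Urusov \cite{RU} and in \cite{GNO2}.

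Other comparison results use additional structure. Those of Hobson \cite{Hobson}, Alvarez \cite{Alvarez}, Ekstr\"om \cite{Ekstrom} and Assing, Jacka and Ocejo \cite{AJO} order the value functions associated with a terminal pay-off, by means of convexity or a time change. Boyarchenko and Levendorski\u\i\ \cite{BL} develop threshold formulas for monotone profit flows under L\'evy dynamics. Particular models are analysed by Kwon \cite{Kwon} and Dammann and Ferrari \cite{DF}, and models with downward jumps by Alvarez, Matom\"aki and Rakkolainen \cite{AMR}. The closest result that imposes no shape on $\Pi$ is due to Quah and Strulovici \cite{QS}, who show that a more patient agent stops later. It concerns the discount factor, with the process held fixed.

Changes in the process are harder to treat, because the value functions are then not ordered. A higher drift helps where profit increases and hurts where it decreases. We show that the thresholds can be ordered all the same, and we find the exact condition. Theorem \ref{main} treats any two non-degenerate one-dimensional diffusions with smooth coefficients and smooth interest rates of any sign. It gives a necessary and sufficient condition for the thresholds to be ordered for every locally bounded $\Pi$, either throughout a finite horizon or in the perpetual problem. If the condition fails, a bounded hump-shaped profit reverses the order.

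For the GBM the theorem has the following consequences. Here and below, all movements are understood in the weak sense.
\begin{itemize}
\item If $r\ge0$, a higher $\alpha$ lowers both $\inf C_t$ and $\sup C_t$, for every $\Pi$ and every $t\le\infty$.
\item If $r\ge0$, a higher $\sigma$ raises $\sup C_t$ for every $\Pi$ and $t$ if and only if $\alpha\ge0$. It lowers $\inf C_t$ for every $\Pi$ and $t$ if and only if $\alpha\le0$.
\item If $r<0$, a higher $\alpha$ lowers $\inf C_t$ for every $\Pi$ exactly up to an explicit critical horizon, which may be infinite.
\item The cases in which $\delta$ or $\beta$ is monotone in $\alpha$ or $\sigma^2$, for all locally bounded hump-shaped profits, are exactly those of Table \ref{table}. As a statement about this class, one half of the conjecture in \cite{GNO} is true and the other half is false.
\end{itemize}

The proof has two ingredients. The first is a bound on the logarithmic slope of the discounted occupation density, valid for every stopping rule. The second is that the value is non-decreasing in the horizon, so that it is a sum of non-negative layers. The slope bound is applied to each layer of the value of one model, along the paths of the other model.

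The paper is arranged as follows. Section 2 fixes the setting, Section 3 proves the slope bound and Section 4 proves the main theorem. Section 5 treats the GBM. Section 6 treats mean reversion and gives a counterpart of the main theorem for processes with downward jumps. Two appendices contain the remaining proofs.

\section{Problem set up}

Let $I\subset\R$ be an open interval. A \emph{model} is an operator
\[
\cL f=af''+bf'-rf .
\]
\begin{assumption}\label{A1}
The functions $a,b,r$ belong to $C^\infty(I)$, and $a>0$.
\end{assumption}
\begin{assumption}\label{A2}
The profit function $\Pi:I\to\R$ is Borel measurable and locally bounded.
\end{assumption}
Both assumptions are in force except in Section \ref{jumps} and Appendix B. Let $X$ solve $dX=b(X)\,ds+\sqrt{2a(X)}\,dW$, let $R_s=\int_0^sr(X_u)\,du$, and let $H_y$ be the hitting time of $y$. For a compact interval $J=[l,n]\subset I$ put $\zeta_J=H_l\wedge H_n$. For $t<\infty$ and $x\in J$ define
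\[
V_J(t,x)=\sup_{\tau\le t\wedge\zeta_J}E_x\left[\int_0^\tau e^{-R_s}\Pi(X_s)\,ds\right],
\]
the supremum being over stopping times, and set $V_J=0$ outside $J$. Then put
\[
V(t,x)=\sup_JV_J(t,x),\qquad V(\infty,x)=\sup_{t<\infty}V(t,x),\qquad C_t=\{x\in I:V(t,x)>0\}.
\]
No integrability condition is needed, as $V=\infty$ is allowed. If $X$ stays in $I$ and the discounted integral of $\Pi^+$ has finite mean, as in \cite{GNO}, monotone convergence shows that $V$ is the supremum over all stopping times $\tau\le t$.

The functions $V_J$ are continuous (Proposition \ref{verif}), so $C_t$ is open. A \emph{lower threshold} of $C_t$ is the left endpoint of one of its connected components, possibly $\inf I$. Upper thresholds are right endpoints. We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

We call $\Pi$ \emph{hump-shaped} if, for some $x_1<x_2$ in $I$, it is positive on $]x_1,x_2[$ and negative outside $[x_1,x_2]$. Only its sign is restricted.

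\begin{remark}
Suppose that $X$ stays in $I$ and the discounted integral of $|\Pi|$ has finite mean. Maximizing $E_x[\int_\tau^te^{-R_s}\Pi(X_s)\,ds]$ over entry times is then equivalent to the problem above for $-\Pi$. As in \cite{GNO}, one may therefore think of lower thresholds as exit triggers and of upper thresholds as investment triggers.
\end{remark}

Let $\tL$ be a second model on $I$, with the same profit function. All objects attached to it carry a tilde. With a finite horizon we compare the whole stopping boundaries, so we put $\cH_T=\,]0,T]$ for $T<\infty$, and $\cH_\infty=\{\infty\}$.

\begin{defi}
Let $T\in\,]0,\infty]$. We say that $\tL$ \emph{dominates $\cL$ on the left with horizon $T$} if, for every $\Pi$ and every $t\in\cH_T$, each lower threshold $l$ of $C_t$ satisfies
\[
\tilde C_t\,\cap\,]l,y[\;\neq\emptyset\qquad\text{for all }y\in I,\ y>l.
\]
Dominance \emph{on the right} is defined by reflecting the state space.
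\end{defi}
Dominance on the left implies $\inf\tilde C_t\le\inf C_t$, and dominance on the right implies $\sup\tilde C_t\ge\sup C_t$.

The criterion involves one non-local quantity. For $y\le z\le n$ in $I$, with $y<n$, let
\[
w_{y,n}(T,z)=E_z\left[e^{-R_{H_y}};\ H_y\le T\wedge H_n\right].
\]
This function solves $\partial_Tw=\cL w$, with zero initial data and boundary values $1$ at $y$ and $0$ at $n$. For $T>0$ it is smooth up to both endpoints. Define
\begin{equation}\label{omega}
\omega_T(y)=\sup_{n>y}\ \partial_zw_{y,n}(T,z)\Big|_{z=y},\qquad \omega_\infty(y)=\sup_{T<\infty}\omega_T(y).
\end{equation}
The derivative is non-decreasing in $n$ and $T$, since $w_{y,n}(T,z)$ is and $w_{y,n}(T,y)=1$. The values of $\omega_T$ lie in $]-\infty,\infty]$, and we agree that $0\cdot(\pm\infty)=0$.

\section{The optimal strategy}

In this section $J=[l,n]$ and $T<\infty$ are fixed.

\subsection{Verification theorem}

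Let $W^{1,2}_p$ be the Sobolev space on $]0,T[\,\times\,]l,n[$ with one time derivative and two space derivatives in $L^p$, where $3<p<\infty$. If $U\in W^{1,2}_p$, then $U$ and $\partial_xU$ are continuous on $[0,T]\times J$. For $t\le T$ and $\tau\le t\wedge\zeta_J$, the It\^o--Krylov formula \cite[Chapter 2]{Krylov} gives
\begin{equation}\label{ito}
E_x\left[\int_0^\tau e^{-R_s}(\partial_t-\cL)U(t-s,X_s)\,ds\right]=U(t,x)-E_x\left[e^{-R_\tau}U(t-\tau,X_\tau)\right].
\end{equation}
In particular,
\begin{equation}\label{super}
U\ge0\ \text{ and }\ (\partial_t-\cL)U\ge\Pi\ \text{ a.e.}\qquad\Longrightarrow\qquad V_J\le U .
\end{equation}
We also use the following classical result; see Bensoussan and Lions \cite[Chapter 3]{BeL}. The sign of $r$ plays no role in it, since multiplying the unknown by an exponential in $t$ adds a constant to $r$.

\begin{prop}\label{verif}
The function $V_J$ belongs to $W^{1,2}_p$, vanishes for $t=0$ and for $x\in\{l,n\}$, and satisfies
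\[
\min\{(\partial_t-\cL)V_J-\Pi,\ V_J\}=0\quad\text{a.e.}
\]
The stopping time $\inf\{s\ge0:V_J(t-s,X_s)=0\}$ is optimal.
\end{prop}

By its definition, $V_J$ is non-decreasing in $t$. Hence the optimal rule never goes past a point at which $V(t,\cdot)$ vanishes. If $\Pi$ is hump-shaped, every component of $C_t$ must therefore meet $]x_1,x_2[$. Since $]x_1,x_2[\,\subset C_t$, the set $C_t$ is then an interval.

\subsection{Study of the occupation density}

Let $m=a^{-1}\exp(\int b/a)$ be the speed density, so that $(am)'=bm$ and $m\cL f=(amf')'-rmf$. The Dirichlet heat kernel $p_t(x,z)$ of $\cL$ on $J$, taken with respect to $m(z)\,dz$, is symmetric \cite[Section 4.11]{IM}. Put $G_t=\int_0^tp_s\,ds$, and $G_t=0$ for $t\le0$. The function $G$ is continuous on $[0,T]\times J\times J$ and vanishes when a space argument is $l$ or $n$.

Following Rost \cite{Rost}, we write the occupation measure of a stopping rule as a difference of potentials.

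\begin{lemma}\label{slope}
Let $x\in\,]l,n[$ and let $\tau\le T\wedge\zeta_J$ be any stopping time. There is a Lipschitz function $\gamma\ge0$ on $J$, vanishing at $l$ and $n$, such that
\[
E_x\left[\int_0^\tau e^{-R_s}h(X_s)\,ds\right]=\int_Jh\gamma m\,dz
\]
for all bounded Borel $h$. Moreover,
\begin{equation}\label{harnack}
\gamma(z)\le w_{y,n}(T,z)\,\gamma(y)\qquad\text{for }x\le y<z<n.
\end{equation}
Consequently, $\gamma'(y)\le\partial_zw_{y,n}(T,y)\,\gamma(y)$ for almost every $y\in\,]x,n[$.
\end{lemma}

\begin{proof}
For $t\le T$ define
\[
\gamma_t(z)=G_t(x,z)-E_x\left[e^{-R_\tau}G_{t-\tau}(X_\tau,z)\right].
\]
This function is continuous and vanishes at $l$ and $n$. By the strong Markov property, $\gamma_tm$ is the discounted occupation density up to time $\tau\wedge t$. Thus $\gamma_t(z)$ is non-negative and non-decreasing in $t$. Set $\gamma=\gamma_T$. For $\phi\in C_c^\infty(]l,n[)$, formula \eqref{ito} gives
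\[
\int_J(\cL\phi)\gamma m\,dz=E_x[e^{-R_\tau}\phi(X_\tau)]-\phi(x).
\]
Hence the distribution $(am\gamma')'$ is a finite signed measure, and $\gamma$ is Lipschitz.

Fix $x\le y<z<n$, and let $F(ds)=E_z[e^{-R_{H_y}};\,H_y\in ds,\ H_y<H_n]$. Splitting the path started from $z$ at time $H_y$, we get
\[
G_t(z,\xi)\ge\int_0^TG_{t-s}(y,\xi)\,F(ds),\qquad t\le T,\ \xi\in J.
\]
Equality holds for $\xi\le y$, because the path spends no time below $y$ before $H_y$. (Both statements hold first for almost every $\xi$, and then everywhere by continuity.) Apply the equality with $(t,\xi)=(T,x)$ and the inequality with $(t,\xi)=(T-\tau,X_\tau)$. By the symmetry of $G$,
\[
\gamma_T(z)\le\int_0^T\gamma_{T-s}(y)\,F(ds)\le F([0,T])\,\gamma_T(y).
\]
This is \eqref{harnack}. For the last claim, subtract $\gamma(y)$, divide by $z-y$ and let $z\downarrow y$.
\end{proof}

\section{Solution to the comparison problem}\label{solution}

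We describe the passage from $\cL$ to $\tL$ by the three functions
\begin{equation}\label{coef}
\lambda=\frac{\tilde a}{a},\qquad k=\frac{\tilde b-\lambda b}{a}-2\lambda',\qquad c=-\tilde r-\cL\lambda-ak'-bk .
\end{equation}
Comparing the coefficients of $f''$, $f'$ and $f$ shows that
\begin{equation}\label{decomp}
\tL f=\cL(\lambda f)+\cD f,\qquad\text{where}\quad \cD f=\frac1m(amkf)'+cf .
\end{equation}

The next proposition transfers an interval of stopping points from one model to the other.

\begin{prop}\label{transfer}
Let $J=[l,n]$, $y\in\,]l,n[$ and $0<t<\infty$. Suppose that $\lambda\ge1$, $k\ge0$ and $c\ge ak\,\omega_t$ on $J$. If $\tilde V_J(t,\cdot)=0$ on $[l,y]$, then $V_J(t,\cdot)=0$ on $[l,y]$.
\end{prop}

\begin{proof}
Fix $x\in\,]l,y]$. All expectations below refer to the model $\cL$.

First let $f\in C^1(J)$ be non-negative and vanish on $[l,y]$. Let $\tau\le t\wedge\zeta_J$, and let $\gamma$ be given by Lemma \ref{slope} with $T=t$. Integration by parts produces no boundary terms, since $f(y)=\gamma(n)=0$. We obtain
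\begin{equation}\label{layer}
E_x\left[\int_0^\tau e^{-R_s}\cD f(X_s)\,ds\right]=\int_y^nf\,(c\gamma-ak\gamma')\,m\,dz\ge0 .
\end{equation}
The sign follows from Lemma \ref{slope}, $k\ge0$ and $c\ge ak\,\omega_t$.

Now put $u=\tilde V_J$. It is non-negative and non-decreasing in time, so it vanishes on $[0,t]\times[l,y]$. For $t_j=jt/N$, each layer $f_j=u(t_j,\cdot)-u(t_{j-1},\cdot)$ is admissible in \eqref{layer}. Apply \eqref{layer} to $f_j$ with the stopping time $\tau\wedge(t-t_j)$, and sum over $j=1,\dots,N$. Since $u(0,\cdot)=0$, the sum telescopes:
\[
E_x\left[\int_0^\tau e^{-R_s}\cD u(\lfloor t-s\rfloor_N,X_s)\,ds\right]\ge0,
\]
where $\lfloor t-s\rfloor_N$ is the largest $t_j$ not exceeding $t-s$. The operator $\cD$ has order one, and $u$ and $\partial_xu$ are uniformly continuous. Letting $N\to\infty$ therefore gives
\begin{equation}\label{layers}
E_x\left[\int_0^\tau e^{-R_s}\cD u(t-s,X_s)\,ds\right]\ge0 .
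\end{equation}

By Proposition \ref{verif} for $\tL$, identity \eqref{decomp} and the inequality $(\lambda-1)\partial_tu\ge0$,
\[
\Pi\le\partial_tu-\tL u\le(\partial_t-\cL)(\lambda u)-\cD u\qquad\text{a.e.}
\]
The killed process has a density, so we may integrate this inequality along its paths. By \eqref{ito} and \eqref{layers},
\[
E_x\left[\int_0^\tau e^{-R_s}\Pi(X_s)\,ds\right]\le\lambda(x)u(t,x)-E_x\left[e^{-R_\tau}\lambda(X_\tau)u(t-\tau,X_\tau)\right]\le0 .
\]
As $\tau$ was arbitrary, $V_J(t,x)=0$.
\end{proof}

We can now state the main result.

\begin{teo}\label{main}
Let $\cL$ and $\tL$ satisfy Assumption \ref{A1}, and let $T\in\,]0,\infty]$. The following statements are equivalent.
\begin{itemize}
\item[1)] $\tL$ dominates $\cL$ on the left with horizon $T$.
\item[2)] $\inf\tilde C_t\le\inf C_t$ for every bounded hump-shaped $\Pi$ and every $t\in\cH_T$.
\item[3)] At every point of $I$,
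\begin{equation}\label{criterion}
k\ge0,\qquad c\ge ak\,\omega_T,\qquad\text{and, if }T<\infty,\quad\tilde a\ge a .
\end{equation}
\end{itemize}
\end{teo}

\begin{proof}
Clearly 1) implies 2). Propositions \ref{nec1} and \ref{nec2} in Appendix A show that 2) implies 3).

Assume 3), and let $t\in\cH_T$. We first check that, for $J=[l,n]$ and $l<y<n$,
\begin{equation}\label{step}
\tilde C_t\,\cap\,]l,y[\;=\emptyset\qquad\Longrightarrow\qquad V_J(s,\cdot)=0\text{ on }[l,y]\text{ for all finite }s\le t .
\end{equation}
For $T<\infty$ this is Proposition \ref{transfer}, because $\omega_t\le\omega_T$. For $T=\infty$, replace $\tL$ by $N\tL$, with a constant $N$ so large that $N\lambda\ge1$ on $J$. This multiplies $\lambda$, $k$ and $c$ by $N$. The new value function is $N^{-1}\tilde V_J(Ns,\cdot)$, which vanishes on $[l,y]$ for all $s$. So Proposition \ref{transfer} applies again.

Let $l$ be a lower threshold of $C_t$, and suppose that $\tilde C_t\,\cap\,]l,y[\;=\emptyset$ for some $y\in I$ with $y>l$. If $l=\inf I$, apply \eqref{step} to all intervals $[l',n]\subset I$ with $l'<y<n$. This gives $V(t,\cdot)=0$ on $]l,y[$.

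If $l\in I$, then $V(t,l)=0$. For $l'\le l$, the optimal rule on $[l',n]$ started above $l$ stops no later than $H_l$. Hence $V_{[l',n]}(s,\cdot)=V_{[l,n]}(s,\cdot)$ on $[l,n]$ for all finite $s\le t$, and \eqref{step} again gives $V(t,\cdot)=0$ on $]l,y[$.

In both cases $l$ is not the left endpoint of a component of $C_t$, a contradiction.
\end{proof}

\begin{remark}
If only the interest rate changes, then $\lambda=1$, $k=0$ and $c=r-\tilde r$. The criterion becomes $\tilde r\le r$, in agreement with \cite{QS}. The criterion for dominance on the right is obtained by applying the theorem to $-X$ and $-\tilde X$.
\end{remark}

\section{Sensitivity analysis}

Let $X$ be a GBM with growth rate $\alpha$ and volatility $\sigma>0$, and let $r\in\R$ be constant. Put
\[
\mu=\frac{\alpha}{\sigma^2}-\frac12,\qquad D=\mu^2+\frac{2r}{\sigma^2},\qquad P(d)=\frac{\sigma^2}{2}d(d-1)+\alpha d-r .
\]
If $D\ge0$, the roots of $P$ are $d_1=-\mu-\sqrt D$ and $d_2=-\mu+\sqrt D$. The standing assumption of \cite{GNO} is $D>0$. For any sign of $D$, we define finite-horizon versions of the roots by
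\begin{equation}\label{roots}
d_1(T)=-\mu-\Gamma_T,\quad d_2(T)=-\mu+\Gamma_T,\quad
\Gamma_T=\sqrt{\frac{2}{\pi\sigma^2T}}+\int_0^{\sigma^2T}\frac{1-e^{-Ds/2}}{\sqrt{2\pi s^3}}\,ds .
\end{equation}
The derivative of $\Gamma_T$ with respect to $S=\sigma^2T$ is $-e^{-DS/2}/\sqrt{2\pi S^3}$. Thus $\Gamma_T$ decreases strictly from $+\infty$ to a limit $\Gamma_\infty$, equal to $\sqrt D$ if $D\ge0$ and to $-\infty$ if $D<0$. We use this limit to define $d_1(\infty)$ and $d_2(\infty)$.

\begin{teo}\label{gbm}
Consider two GBM models $(\alpha,\sigma,r)$ and $(\tilde\alpha,\tilde\sigma,\tilde r)$, let $T\in\,]0,\infty]$, and put
\[
A=\frac{\tilde\alpha}{\tilde\sigma^2}-\frac{\alpha}{\sigma^2},\qquad B=\frac{\tilde r}{\tilde\sigma^2}-\frac{r}{\sigma^2}.
\]
With horizon $T$, the second model dominates the first
\begin{itemize}
\item[1)] on the left if and only if $A\ge0$, $B\le A\,d_2(T)$ and, when $T<\infty$, $\tilde\sigma\ge\sigma$;
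\item[2)] on the right if and only if $A\le0$, $B\le A\,d_1(T)$ and, when $T<\infty$, $\tilde\sigma\ge\sigma$.
\end{itemize}
If the condition in 1) fails, then $\inf\tilde C_t>\inf C_t$ for some bounded hump-shaped $\Pi$ and some $t\in\cH_T$. If the condition in 2) fails, the same holds with $\sup\tilde C_t<\sup C_t$.
\end{teo}

\begin{proof}
We work with $\log X$, for which $a=\sigma^2/2$ and $b=\sigma^2\mu$. By \eqref{coef}, $ak=\tilde\sigma^2A$ and $c=-\tilde\sigma^2(B+2\mu A)$. The first two inequalities in \eqref{criterion} therefore read
\[
A\ge0,\qquad B\le A(-2\mu-\omega_T).
\]
It remains to show that $\omega_T=d_1(T)$, and it suffices to do so for $T<\infty$.

Let $S=\sigma^2T$, and let $E^0$ refer to a standard Brownian motion. By scaling and Girsanov's theorem,
\[
w_{0,n}(T,z)=e^{-\mu z}E^0_z\left[e^{-DH_0/2};\ H_0\le S\wedge H_n\right].
\]
Dropping the restriction $H_0\le H_n$ changes the expectation by at most $e^{|D|S/2}z/n$. So $\omega_T$ is the derivative at $z=0+$ of the expression with $n=\infty$. That expression is
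\[
e^{-\mu z}\left(1-P_z^0(H_0>S)-\int_0^S(1-e^{-Ds/2})\frac{z\,e^{-z^2/(2s)}}{\sqrt{2\pi s^3}}\,ds\right).
\]
Since $P^0_z(H_0>S)\sim z\sqrt{2/(\pi S)}$, its derivative is $-\mu-\Gamma_T$. This proves 1). Reflection changes $(\mu,A)$ into $(-\mu,-A)$ and preserves $B$ and $\Gamma_T$, which gives 2). The last assertions follow from Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{signs}
Let $T\in\,]0,\infty]$, and change one parameter of the GBM model. Say that a comparison holds \emph{universally} if it holds for every locally bounded $\Pi$ and every $t\in\cH_T$.
\begin{itemize}
\item[1)] If $r\ge0$, an increase of $\alpha$ universally lowers both $\inf C_t$ and $\sup C_t$.
\item[2)] If $r\ge0$, an increase of $\sigma$ universally raises $\sup C_t$ if and only if $\alpha\ge0$. It universally lowers $\inf C_t$ if and only if $\alpha\le0$.
\item[3)] If $r<0$, an increase of $\alpha$ universally lowers $\inf C_t$ if and only if $T\le T^*$, where $T^*$ is computed from the initial parameters. Here $T^*=\infty$ if $D\ge0$ and $\alpha<\sigma^2/2$. Otherwise $T^*$ is the unique zero of $T\mapsto d_2(T)$, and it is finite.
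\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, these universal comparisons are equivalent to the corresponding dominance. If $r\ge0$, then $d_1(T)\le0\le d_2(T)$. An increase of $\alpha$ has $A>0$ and $B=0$, and a decrease has $A<0$ and $B=0$. This gives 1).

An increase of $\sigma$ has $(A,B)=-\varepsilon(\alpha,r)$ with $\varepsilon>0$. If $A$ has the required sign, the condition on $B$ holds automatically, because its right-hand side is non-negative. This gives 2).

In 3) the condition is $d_2(T)\ge0$. For $r<0$, the limit $d_2(\infty)$ is positive if $D\ge0$ and $\mu<0$, and it is negative otherwise.
\end{proof}

By part 2), the rule that uncertainty raises the investment trigger needs neither convexity nor monotonicity of the profit flow, nor an infinite horizon, as long as $\alpha,r\ge0$. The corresponding rule for exit is less robust. For $0<\alpha<r$ it holds in the perpetual problem when $\Pi$ changes sign once \cite{GNO}, but it fails for some hump-shaped profits.

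Part 3) shows that the reversal found in \cite{GNO} for negative rates, where faster growth raises the exit threshold, needs a long enough project. For the values $r=-0.1$, $\alpha=0.3$ and $\sigma^2=0.1$ used there, $T^*$ is approximately $2$.

We now turn to the two-sided perpetual problem of \cite{GNO}.

\begin{corollary}\label{twosided}
For a locally bounded hump-shaped $\Pi$, write $C_\infty=\,]\delta,\beta[$ with $0\le\delta<\beta\le\infty$. If $D>0$ and $\tilde D>0$, then
\begin{align*}
\tilde\delta\le\delta\ \text{ for all such }\Pi&\iff \tilde d_1+\tilde d_2\le d_1+d_2\ \text{ and }\ \tilde d_2\le d_2,\\
\tilde\beta\le\beta\ \text{ for all such }\Pi&\iff \tilde d_1+\tilde d_2\le d_1+d_2\ \text{ and }\ \tilde d_1\le d_1 .
\end{align*}
Let $\alpha$ or $\sigma^2$ range over an open interval on which $D>0$, the other parameters being fixed. A threshold is monotone in a given direction for all such $\Pi$ if and only if the corresponding condition in Table \ref{table} holds throughout the interval.
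\end{corollary}

\begin{table}[h!]
\centering
\caption{Monotonicity of the perpetual thresholds for all hump-shaped profits.}
\label{table}
\medskip
\begin{tabular}{|c|c|c|}
\hline
 & non-decreasing & non-increasing\\ \hline
$\alpha\mapsto\delta$ & never & $d_2\ge0$\\ \hline
$\alpha\mapsto\beta$ & never & $d_1\le0$\\ \hline
$\sigma^2\mapsto\delta$ & $\alpha\ge0$ and $0\le d_2\le1$ & $\alpha\le0$ and $d_2\ge1$\\ \hline
$\sigma^2\mapsto\beta$ & $\alpha\ge0$ and $d_1\le0$ & $\alpha\le0$ and $0\le d_1\le1$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
We have $d_1+d_2=1-2\alpha/\sigma^2$ and $\tilde P(d)/\tilde\sigma^2=P(d)/\sigma^2+Ad-B$. Condition 1) of Theorem \ref{gbm} thus says that $\tilde d_1+\tilde d_2\le d_1+d_2$ and $\tilde P(d_2)\ge0$. Under the first inequality, $d_2$ lies to the right of the vertex of $\tilde P$. The second is then equivalent to $\tilde d_2\le d_2$. The statement for $\beta$ follows in the same way from condition 2), with the two models exchanged.

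The sum $d_1+d_2$ decreases strictly in $\alpha$, and its derivative in $\sigma^2$ has the sign of $\alpha$. Furthermore,
\[
\frac{\partial d_i}{\partial\alpha}=-\frac{d_i}{P'(d_i)},\qquad \frac{\partial d_i}{\partial\sigma^2}=\frac{d_i(1-d_i)}{2P'(d_i)},\qquad P'(d_1)<0<P'(d_2).
\]
The table follows, once we note that $\alpha\le0$ forces $d_2>1/2$ and that $\alpha\ge0$ forces $d_1<1/2$.
\end{proof}

\begin{remark}
In the example of \cite[Section 6.2]{GNO}, both thresholds fall with $\alpha$ when $r>0$, and both rise with $\sigma^2$ when $\alpha=r>0$. Table \ref{table} shows that these are general facts.

For $r<0$, the same example led the authors to conjecture that $\beta$ rises with $\sigma^2$ when $\alpha>\sigma^2/2$, and falls otherwise. In the first regime $d_1<0$, so $\beta$ is indeed non-decreasing for every locally bounded hump-shaped profit. If $0<\alpha<\sigma^2/2$, then $0<d_1<1$, so $d_1+d_2$ rises strictly while $d_1$ falls strictly. Between any two variances in such an interval, $\beta$ therefore rises strictly for some hump-shaped profits and falls strictly for others. The second half of the conjecture does not extend to the whole class.
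\end{remark}

\section{Examples: mean reversion and downward jumps}\label{examples}

\subsection{Mean reversion}

Let $I=\R$, let $a$ and $r$ be positive constants, and let $b(x)=\kappa(\bar x-x)$ with $\kappa>0$. Suppose that the long-run level $\bar x$ increases. Then $\lambda=1$, $k$ is a positive constant and $c=-bk$, so \eqref{criterion} reduces to $b+a\omega_T\le0$.

Let $\varphi$ be the positive decreasing solution of $\cL\varphi=0$ for which $\varphi(z)/\varphi(y)=E_z[e^{-rH_y}]$ when $z\ge y$. Letting first $T$ and then $n$ tend to infinity in \eqref{omega} gives $\omega_\infty=\varphi'/\varphi$. The perpetual criterion is therefore
\[
g:=a\varphi'+b\varphi\le0 .
\]
Now $g<0$ on $[\bar x,\infty[$, and $g'=(r-\kappa)\varphi$. If $r\ge\kappa$, it follows that $g<0$ everywhere. If $r<\kappa$, then $g(x)\to+\infty$ as $x\to-\infty$.

Hence, if $r\ge\kappa$, a higher long-run level lowers $\inf C_t$ for every profit and every horizon. If $r<\kappa$, it strictly raises the lower perpetual threshold for some hump-shaped profit. A pointwise larger drift is thus not enough in general, even with a positive interest rate.

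\subsection{Downward jumps}\label{jumps}

Let $X$ and $\tilde X$ be spectrally negative L\'evy processes on $\R$, that is, L\'evy processes with no positive jumps and with non-monotone paths. Let $\psi(\theta)=\log E_0[e^{\theta X_1}]$, and define $\tilde\psi$ likewise. The rates $r,\tilde r$ are real constants, and $\Pi$ is bounded and continuous. Define $V(t,\cdot)$ by \eqref{problem} for $t<\infty$, and put $V(\infty,\cdot)=\sup_tV(t,\cdot)$. For large $\theta$ let
\[
Q(\theta)=\frac{\tilde\psi(\theta)-\tilde r}{\psi(\theta)-r}.
\]
We call a function \emph{eventually completely monotone} if, for all large $\theta$, it is the Laplace transform of a non-negative measure on $[0,\infty[$.

\begin{teo}\label{levy}
\begin{itemize}
\item[1)] If $Q-1$ is eventually completely monotone, then $\inf\tilde C_t\le\inf C_t$ for every bounded continuous $\Pi$ and every $t\in\,]0,\infty]$.
\item[2)] Suppose that $\psi(\theta_0)\le r$ for some real $\theta_0$. Then $\inf\tilde C_\infty\le\inf C_\infty$ for every bounded continuous $\Pi$ if and only if $Q$ is eventually completely monotone.
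\end{itemize}
\end{teo}

The proof is in Appendix B. The hypothesis of 2) holds whenever $r\ge0$. For the logarithm of a GBM it reads $D\ge0$, and then $Q=\tilde P/P$.

\begin{corollary}
Let $r=\tilde r\ge0$, and let $X=\tilde X-Z$ in law, where $Z$ is a subordinator independent of $\tilde X$. Then $\inf\tilde C_t\le\inf C_t$ for every bounded continuous $\Pi$ and every $t\in\,]0,\infty]$.
\end{corollary}

\begin{proof}
Let $\phi(\theta)=-\log E[e^{-\theta Z_1}]$. Then
\[
Q(\theta)-1=\frac{\phi(\theta)}{\theta}\cdot\frac{\theta}{\psi(\theta)-r}.
\]
The first factor is the drift of $Z$ plus the Laplace transform of the tail of its L\'evy measure. The second is the Laplace--Stieltjes transform of the scale function $W^{(r)}$, which is non-decreasing for $r\ge0$ \cite{KKR}. The product is the transform of a convolution of non-negative measures.
\end{proof}

Thus an additional, uncompensated risk of crashes never lowers the lowest exit threshold, even if profit is decreasing over a large part of the state space.

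\appendix

\section{Auxiliary results to Section \ref{solution}}

\begin{prop}\label{nec1}
Let $T\in\,]0,\infty]$, and suppose that $\inf\tilde C_T\le\inf C_T$ for every bounded hump-shaped $\Pi$. Then $k\ge0$ and $c\ge ak\,\omega_T$ on $I$.
\end{prop}

\begin{proof}
Fix $J=[l,n]$ and a finite $t\in\,]0,T]$. Put $w=w_{l,n}(t,\cdot)$ and
\[
\Lambda=\lambda\,\cL w-akw'+cw .
\]
The function $\Lambda$ is continuous on $J$. By \eqref{decomp} and integration by parts,
\begin{equation}\label{adjoint}
\int_J(\tL f)\,wm\,dz=\int_Jf\Lambda m\,dz
\end{equation}
for every $f\in C^{1,1}$ with compact support in $]l,n[$. We claim that $\Lambda\ge0$.

Suppose that $\Lambda(y)<0$ for some $y\in\,]l,n[$. Let $f_0\ge0$ be the $C^{1,1}$ function supported on $[0,3]$ whose second derivative equals $1,-2,1$ on the three successive unit intervals. Put $f(z)=f_0((z-y)/\eta)$ and $h=-\tL f$. On the support of $f$,
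\[
\eta^2h(z)=-\tilde a(z)f_0''((z-y)/\eta)+O(\eta).
\]
So, for small $\eta$, the function $h$ is bounded below by a positive constant on $]y+\eta,y+2\eta[$, and it is non-positive elsewhere. (We set $h=0$ at the four knots.) For small $\eta$, identity \eqref{adjoint} also gives $\int hwm\,dz>0$.

The first-passage density is the normal derivative of the Dirichlet heat kernel. In integrated form, this is Green's formula
\[
a(l)m(l)\,\partial_xG_t(x,z)\big|_{x=l}=w(z),\qquad l<z<n,
\]
where the difference quotients converge locally uniformly in $z$. Since $G_t(l,\cdot)=0$, we conclude that
\[
E_x\left[\int_0^{t\wedge\zeta_J}e^{-R_s}h(X_s)\,ds\right]=\int_JG_t(x,z)h(z)m(z)\,dz>0
\]
for some $x\in\,]l,y[$ close to $l$. For small $\varepsilon>0$ the same inequality holds with $\Pi=h-\varepsilon$ in place of $h$. This $\Pi$ is bounded and hump-shaped, and $x\in C_t\subset C_T$.

On the other hand, $-\tL f\ge\Pi$ almost everywhere. By \eqref{super}, $\tilde V\le f$ at every horizon. Hence $\inf\tilde C_T\ge y>x$, which contradicts the hypothesis and proves the claim.

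At both endpoints of $J$ we have $\cL w=\partial_tw_{l,n}=0$. At $n$, moreover, $w=0$, and $w'<0$ by Hopf's lemma. So $\Lambda(n)\ge0$ gives $k(n)\ge0$. At $l$ we have $w=1$, so $\Lambda(l)\ge0$ gives
\[
c(l)\ge a(l)k(l)\,\partial_zw_{l,n}(t,l).
\]
Since $J$ was arbitrary, $k\ge0$ on $I$. Taking the supremum over $n$ and $t$ completes the proof.
\end{proof}

\begin{prop}\label{nec2}
If $\tilde a(x_0)<a(x_0)$ for some $x_0\in I$, then for every sufficiently small $t>0$ there is a bounded hump-shaped $\Pi$ with $\inf C_t<\inf\tilde C_t$.
\end{prop}

\begin{proof}
Write $a_0=a(x_0)$ and $\tilde a_0=\tilde a(x_0)$, and choose $\tilde a_0<v_1<v_2<a_0$. We first separate the two driftless models with these constant coefficients, and then rescale.

Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $]-\infty,1]$ and $\chi=1$ on $[2,\infty[$. Define
\[
\Phi(q)=\frac{2}{v_1-\tilde a_0}\int_0^q\chi(u/\varepsilon)\,du,\qquad U(s,y)=\Phi(e^{y+v_1s}).
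\]
We have $q^2\Phi''(q)=O(\varepsilon)$ uniformly in $q$. Fix $\varepsilon>0$ small enough that, with $q=e^{y+v_1s}$ and $s\ge0$,
\begin{equation}\label{wave}
\partial_sU-\tilde a_0\partial_y^2U=2q\chi(q/\varepsilon)-\tilde a_0q^2\Phi''(q)\ge q-\tfrac12\ge e^y-\tfrac12 .
\end{equation}
Note that $U(s,y)=0$ for $y\le\log\varepsilon-v_1s$.

Let $Y$ be the Brownian motion with generator $a_0\partial_y^2$. Choose $s_0$ so large that $y_0=-v_2s_0$ is smaller than $y_1=\log\varepsilon-v_1s_0$, and that
\[
E_{y_0}\left[\int_0^{s_0}(e^{Y_s}-1)\,ds\right]=e^{-v_2s_0}\,\frac{e^{a_0s_0}-1}{a_0}-s_0>0 .
\]
Choose $N>|y_0|$ so large that the expectation remains positive when the integral is stopped on leaving $]-N,N[$.

Multiply $U$ by a smooth non-negative cut-off in $y$, equal to $1$ for $y\le N$ and to $0$ for $y\ge N+1$. The new $U$ has compact support in $[0,s_0]\times\R$. Let $\Pi_0(y)=e^y-1$ for $y<N$ and $\Pi_0(y)=-K$ for $y\ge N$. By \eqref{wave}, for large $K$,
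\[
\partial_sU-\tilde a_0\partial_y^2U\ge\Pi_0+\tfrac12\qquad\text{on }[0,s_0]\times\R .
\]

Now set
\[
t=\eta^2s_0,\qquad \Pi(x)=\Pi_0\Big(\frac{x-x_0}{\eta}\Big),\qquad U_\eta(s,x)=\eta^2U\Big(\frac{s}{\eta^2},\frac{x-x_0}{\eta}\Big).
\]
For small $\eta$ the function $\Pi$ is bounded and hump-shaped, and
\[
(\partial_s-\tL)U_\eta\ge\Pi+\tfrac12-O(\eta)\ge\Pi\qquad\text{on }[0,t]\times I.
\]
By \eqref{super}, $\inf\tilde C_t\ge x_0+\eta y_1$.

Finally, start $X$ at $x_0+\eta y_0$. As $\eta\to0$, the process $(X_{\eta^2s}-x_0)/\eta$, stopped on leaving $]-N,N[$, converges in law to $Y$ stopped in the same way, jointly with the exit time. The discount factor tends to $1$ uniformly for $s\le s_0$. For small $\eta$, the rule that stops at this exit or at time $t$ therefore has a positive expected gain. Hence $\inf C_t\le x_0+\eta y_0<x_0+\eta y_1$.
\end{proof}

\section{Auxiliary results to Section \ref{examples}}

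Here $\cL$ is the generator of the L\'evy process $X$ minus $r$, and $\tL$ is defined likewise. As there are no positive jumps, $\cL f(x)$ depends only on the values of $f$ near $x$ and to the left of $x$.

Suppose that $f$ is smooth and vanishes on a left half-line, and that $f,f',f''$ grow at most exponentially. With $\hat f(\theta)=\int e^{-\theta x}f(x)\,dx$, the L\'evy--Khintchine formula gives
\begin{equation}\label{symbol}
\widehat{\cL f}(\theta)=(\psi(\theta)-r)\hat f(\theta)\qquad\text{for large }\theta .
\end{equation}
We also use the scale function $W^{(r)}$, which is defined for every real $r$ \cite{KKR}. It vanishes on $]-\infty,0[$, is bounded in absolute value by an exponential, and has Laplace transform $1/(\psi(\theta)-r)$ for large $\theta$.

\begin{proof}[Proof of Theorem \ref{levy}]
\emph{Sufficiency.} Let $Q$ be the Laplace transform of a measure $M\ge0$ on $[0,\infty[$. In part 1) we have in addition $M(\{0\})\ge1$. By \eqref{symbol},
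\begin{equation}\label{conv}
\cL(M*f)=\tL f
\end{equation}
for $f\in C_c^\infty$. At a point $x$, neither side depends on the values of $f$ beyond $x+1$. Hence \eqref{conv} holds for every smooth $f$ that vanishes on a left half-line.

Let $y<\inf\tilde C_t$. We must show that $V(t,x)=0$ for $x\le y$. If $t<\infty$, put $u(s,x)=\tilde V(s,x)$ for $s\le t$; this function is bounded. If $t=\infty$, put $u(s,x)=\tilde V(\infty,x)$ for all $s$.

In the second case $u$ is bounded on each half-line $]-\infty,n]$. To see this, let $n>y$ and choose $s_0$ with $p_0=P_y(\tilde H_n\le s_0)>0$. Let $z\in[y,n]$. Starting from $y$, stop at time $s_0$ unless $z$ has been hit by then; after hitting $z$, follow an optimal rule with horizon $s$. Since $\tilde V(\infty,y)=0$,
\[
0\ge-s_0e^{|\tilde r|s_0}\|\Pi\|_\infty+e^{-|\tilde r|s_0}p_0\,\tilde V(s,z).
\]
This bounds $\tilde V(s,z)$ uniformly in $s$ and $z$.

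In both cases $u$ is non-negative, non-decreasing in $s$, and zero for $x\le y$. By dynamic programming \cite{PS}, together with monotone convergence if $t=\infty$,
\[
u(s+h,x)\ge E_x\left[\int_0^he^{-\tilde rv}\Pi(\tilde X_v)\,dv+e^{-\tilde rh}u(s,\tilde X_h)\right].
\]
Convolve in $s$ and in $x$ with smooth probability densities supported in $]0,\varepsilon[$. By translation invariance, the resulting functions $u_\varepsilon$ and $\Pi_\varepsilon$ satisfy the same inequality for $s\ge\varepsilon$. Also, $u_\varepsilon$ still vanishes for $x\le y$. As $u_\varepsilon\ge0$, the inequality is preserved if, inside the expectation, we cut $u_\varepsilon$ off smoothly beyond $x+1$. Differentiating at $h=0$ then gives
\[
(\partial_s-\tL)u_\varepsilon\ge\Pi_\varepsilon .
\]

Let $U=M*u_\varepsilon$, with the convolution taken in $x$. This function is smooth, non-negative and zero for $x\le y$. We have $\partial_sU\ge\partial_su_\varepsilon$. Indeed, for $t<\infty$ this follows from $M(\{0\})\ge1$ and $\partial_su_\varepsilon\ge0$, and for $t=\infty$ both sides vanish. By \eqref{conv}, $(\partial_s-\cL)U\ge\Pi_\varepsilon$. It\^o's formula now yields
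\[
E_x\left[\int_0^\tau e^{-rs}\Pi_\varepsilon(X_s)\,ds\right]\le0
\]
for $x\le y<n$ and every bounded stopping time $\tau\le(t-\varepsilon)\wedge H_n$. Let $\varepsilon\to0$ and $n\to\infty$. By dominated convergence, $V(t,x)=0$.

\emph{Necessity in part 2).} Let $f\in C_c^\infty$ be non-negative and not identically zero, and let $y$ be the minimum of its support. Put
\[
\Pi=-\tL f,\qquad U=W^{(r)}*\tL f .
\]
Then $\Pi$ is bounded and continuous, and $U$ is smooth and vanishes on $]-\infty,y]$. By \eqref{symbol}, $\cL U=-\Pi$. It\^o's formula gives $\tilde V\le f$, so the hypothesis implies that $V(\infty,x)=0$ for $x<y$.

Fix $l<x<y<n$, and let $\zeta$ be the exit time of $X$ from $]l,n[$. For every finite $T$,
\begin{align*}
0&\ge E_x\left[\int_0^{\zeta\wedge T}e^{-rs}\Pi(X_s)\,ds\right]\\
&=-U(n)\,E_x\left[e^{-r\zeta};\ X_\zeta=n,\ \zeta\le T\right]-e^{-rT}E_x\left[U(X_T);\ \zeta>T\right].
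\end{align*}
Under the Esscher transform $P^{\theta_0}$, the process is still a non-constant L\'evy process, so $\zeta$ is finite almost surely. As $\psi(\theta_0)\le r$,
\[
e^{-rT}P_x(\zeta>T)\le e^{|\theta_0|(n-l)}P_x^{\theta_0}(\zeta>T)\longrightarrow0 .
\]
The expectation that multiplies $-U(n)$ is non-decreasing in $T$ and positive for large $T$. Hence $U(n)\ge0$. Since $n>y$ was arbitrary, $U\ge0$ on $\R$.

Thus the linear map $f\mapsto W^{(r)}*\tL f$ on $C_c^\infty$ preserves positivity and commutes with translations. By the Riesz representation theorem, it is convolution with a non-negative Radon measure $M$. This measure is carried by $[0,\infty[$, because $U$ vanishes to the left of the support of $f$. Taking Laplace transforms gives $\hat M\hat f=Q\hat f$ for large $\theta$. So $Q$ is eventually completely monotone.
\end{proof}

\end{document}
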